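# Robust Tensor Tracking under Drift: Factor Recovery and Minimax Rates with Missing Data and Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust adaptive CP decomposition (RACP), due to Thanh, Abed-Meraim, Trung and Hafiane, factorizes a stream of incomplete and corrupted tensor slices. Its convergence theorem assumes a fixed dictionary, gives no rate, and identifies the limit only as a stationary point. We prove that, with a suitable initialization and threshold schedule, the RACP recursion approaches the true loading factors geometrically, down to an explicit error floor, even when these factors move at every step. For fixed order, rank and conditioning, a constant expected number of observed entries per slice suffices. Randomly located outliers may take adversarial values and occur at any rate below 1/2, and this threshold is sharp. A minimax lower bound matches the error floor up to a logarithmic factor and a term exponentially small in the number of observations per slice.**

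***Index Terms*—CP decomposition, tensor tracking, time-varying dictionary, missing data, outlier, minimax rate.**

## I. INTRODUCTION

Many measurement systems deliver one multiway array at each time step. Under the CANDECOMP/PARAFAC (CP) model, each such slice is a weighted sum of a few rank-one tensors, whose loading factors form a *dictionary*. Robust tensor tracking aims to follow this dictionary when most entries are missing and some of the others are wrong.

The RACP algorithm of Thanh *et al.* [1] alternates an outlier rejection step with a row-wise recursive least-squares (RLS) update. Theorem 1 of [1] states that, for a fixed dictionary and strongly multi-block convex surrogates, the gradient of the empirical loss at the iterates tends to zero almost surely. The time-varying case is left open there. We treat that case, and we replace stationarity by a finite-time bound on the distance to the true factors.

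### A. Related Work

The analysis in [1], like those of the trackers in [3], [4], descends from online dictionary learning [2]. Lyu *et al.* [5] proved stationarity of online CP dictionary learning for Markovian data, and Lyu [6] obtained rates for the first-order optimality gap. These results do not show that the generating factors are recovered.

Recovery is known in several static settings without outliers. TensorNOODL [7] handles sparse factors and complete data. Online gradient methods complete a fixed matrix [8] or tensor [9] from a warm start, and [9] also gives entrywise bounds.

Among dynamic results, NORST-miss [10] tracks piecewise constant $r$-dimensional subspaces when a fraction $O(1/r)$ of each vector is missing or corrupted. Small subspace changes at every step are considered in [11], and dynamic matrix completion in [12]. For CP tracking, Huang *et al.* [13] recently bounded the error under the assumption that the update map is a contraction. We derive contraction from assumptions on the data.

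Several of our tools are classical. Geometrically shrinking steps for sharp losses go back to Goffin [14] and were used for robust low-rank recovery in [15], [16]. Comparing a recursion with its mean dynamics is the method of Ljung [17]. The initialization uses the max-norm argument of [18], and the lower bound uses the testing arguments of [19], [20].

### B. Main Contributions

First, we prove a tracking guarantee for RACP, compared with [1] in Table I. To our knowledge, it is the first recovery guarantee for a CP tracker that covers continual drift, missing data and outliers together.

**TABLE I: Comparison of guarantees.**

| | Theorem 1 of [1] | Theorem 1 below |
|---|---|---|
| Dictionary | fixed | may move at every step |
| Target | stationary point | every row of the true factors |
| Rate | none | geometric, with explicit floor |
| Entries per slice | at least $r\max_n I_n$ | a constant, on average |
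| Outlier values | bounded | arbitrary and adaptive |
| Strong convexity of surrogates | assumed | not assumed |

Second, we give a polynomial-time initialization for fixed rank, so no warm start is required. Third, we show that the dependence on drift, noise, sampling and contamination is essentially optimal. The additional assumptions needed for recovery are discussed in Section IV-C.

### C. Paper Organization & Notations

Section II states the problem and Section III the algorithm. Section IV contains the analysis, and Section V concludes. Three proofs are placed in the appendices.

**TABLE II: Notation.**

| Symbol | Meaning |
|---|---|
| $\circledast$, $\operatorname{avg}$, $\lvert\cdot\rvert$ | Hadamard product, arithmetic mean, Euclidean norm or cardinality |
| $\mathcal I$, $L$, $I$ | $[I_1]\times\dots\times[I_N]$, its size, and $\max_n I_n$ |
| $\kappa=(n,k)$, $\mathcal I_\kappa$ | row $k$ of mode $n$, and $\{i\in\mathcal I:i_n=k\}$ |
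| $D_\kappa\in\mathbb R^r$ | row $\kappa$ of $D=(D^{(1)},\dots,D^{(N)})$, where $D^{(n)}\in\mathbb R^{I_n\times r}$ |
| $H_i(D)$, $H_i^{(n)}(D)$ | $D_{(1,i_1)}\circledast\dots\circledast D_{(N,i_N)}$, and the same product without mode $n$ |
| $\lVert D\rVert_\infty$, $\lVert D\rVert_a^a$ | $\max_\kappa\lvert D_\kappa\rvert$, and $\sum_n\operatorname{avg}_k\lvert D_{(n,k)}\rvert^a$ |
| $\langle D,E\rangle$ | $\sum_n\operatorname{avg}_k D_{(n,k)}^\top E_{(n,k)}$ |

## II. PROBLEM STATEMENT

Let $N\ge2$. At time $t$, the clean slice has entries

$$y_{ti}=H_i(A_t)^\top u_t,\qquad i\in\mathcal I, \tag{1}$$

where the dictionary $A_t$ and the weight vector $u_t\in\mathbb R^r$ are unknown. Each entry carries a label $s_{ti}$:

- If $s_{ti}=0$, the entry is missing.
- If $s_{ti}=1$, we observe $x_{ti}=y_{ti}+\nu_{ti}$, where $\nu_{ti}$ is noise.
- If $s_{ti}=-1$, we observe an arbitrary value $x_{ti}$.

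Write $\Omega_t^\pm=\{i:s_{ti}=\pm1\}$. Only their union $\Omega_t$ is known to the algorithm. Let $\Omega_{t\kappa}=\Omega_t\cap\mathcal I_\kappa$ and $m_{t\kappa}=|\Omega_{t\kappa}|$, and define $\Omega^\pm_{t\kappa}$ and $m^\pm_{t\kappa}$ likewise.

The goal is a causal estimate $D_t$ of $A_t$. Its error $\operatorname{dist}(D_t,A_t)$ is the minimum of $\|D_t-A'\|_\infty$ over all $A'$ obtained from $A_t$ by a common permutation of the columns and by sign changes of columns.

## III. PROPOSED METHODS

### A. RACP with a Threshold Schedule

Let $\varphi_\tau$ be the Huber function, with derivative $\psi_\tau(x)=\max(-\tau,\min(x,\tau))$. Eliminating the outlier variable from [1, Eq. (7)] leaves a Huber regression whose threshold $\tau$ is the reciprocal of the penalty parameter.

**Stage 1: Outlier rejection.** With $B$ as in Section IV-A, take any measurable choice of

$$\hat u_t\in\operatorname*{argmin}_{\|u\|_\infty\le2B}\ \sum_{i\in\Omega_t}\varphi_\tau\big(H_i(D_{t-1})^\top u-x_{ti}\big). \tag{2}$$

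Put $\psi_{ti}=\psi_\tau(H_i(D_{t-1})^\top\hat u_t-x_{ti})$ and $W^{(n)}_{ti}=\hat u_t\circledast H_i^{(n)}(D_{t-1})$.

**Stage 2: Factor update.** For each row $\kappa=(n,k)$, set

$$S_{t\kappa}=\lambda S_{t-1,\kappa}+\sum_{i\in\Omega_{t\kappa}}W^{(n)}_{ti}W^{(n)\top}_{ti},\qquad g_{t\kappa}=\sum_{i\in\Omega_{t\kappa}}\psi_{ti}W^{(n)}_{ti}, \tag{3}$$

$$D_{t,\kappa}=D_{t-1,\kappa}-(S_{t\kappa}+\gamma_n\mathbf I)^{-1}g_{t\kappa}. \tag{4}$$

A row is left unchanged if the matrix is singular. This is the Jacobi form of RACP [1, footnote 3].

Let $q_n=\mathbb E m_{t\kappa}$ and let $w\in(0,1)$ be an adaptation rate. We analyse two gains.

- **(G1)** The regularized gain of [1, Eq. (25)], with $\gamma_n=q_n/w$ and $0\le\lambda\le1-C_0w$. Here $C_0$ is the constant of Theorem 1.
- **(G2)** The plain RLS gain of [1, Algorithm 1], with $\gamma_n=0$ and $\lambda=1-w$.

**Stage 3: Normalization and schedule.** The recursion starts at time $T_0$ with $S=0$. During a warm-up of $\lceil C_W/w\rceil$ slices, (4) is skipped. Time is then divided into epochs $j=0,1,\dots$ of length $K=K_0\lceil C_K/(wK_0)\rceil$. Epoch $j$ uses

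$$\tau=C_\tau(\delta_j+\sigma),\qquad \delta_j=\max\{2^{-j}\delta_0,\ C_*\mathcal E(w)\}, \tag{5}$$

and the warm-up uses the threshold of epoch 0. At the end of each epoch, every column is rescaled to mean square one. The quantities $K_0$, $\sigma$ and $\mathcal E(w)$ are defined in Section IV, and $C_W,C_K,C_\tau,C_*,\delta_0$ are tuning constants.

### B. Initialization

The initialization uses $T_0=2T_1$ slices, with $T_1$ a multiple of $K_0$, and two small constants $\eta_1,\eta_2$.

1. Minimize $\sum_{t\le T_1}\sum_{i\in\Omega_t}|x_{ti}-Y_{it}|$ over all $Y$ of the form $Y_{it}=a_i^\top b_t$, where $a_i,b_t$ are vectors of any dimension with norm at most $\sqrt rB^N$. This is a semidefinite program.
2. Regard the solution $\hat Y$ as a tensor of order $N+1$, and compute the leading $r$-dimensional left singular space of each unfolding. Consider the CP factors with columns in these spaces, of root-mean-square (RMS) norm one in modes $n\le N$ and at most $B$ in the time mode. Choose the best least-squares fit to $\hat Y$ from a $\sqrt{\eta_1}$-net of such factors; the net has constant size. Clip its first $N$ factors to $[-B,B]$ to obtain $\hat D$.
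3. For $T_1<t\le2T_1$, run Stage 1 with dictionary $\hat D$ and $\tau=\eta_2$. Let $D_{T_0,\kappa}$ minimize $\sum_t\sum_{i\in\Omega_{t\kappa}}|x_{ti}-b^\top W^{(n)}_{ti}|$ over $b\in[-B,B]^r$, the sum being over these slices.

## IV. PERFORMANCE ANALYSIS

### A. Assumptions

Fix $B\ge1$ and $\alpha_0<1/2$. A *window* is a set of $K_0$ consecutive times.

**(B1)** The dictionaries $A_t$ are deterministic. Their entries lie in $[-B,B]$, their columns have mean square one, and $A_t^{(n)\top}A_t^{(n)}/I_n\succeq\mathbf I/B$. The drift satisfies $\|A_t-A_{t-1}\|_\infty\le\epsilon$.

**(B2)** The weights are deterministic, $\|u_t\|_\infty\le B$, and $\operatorname{avg}_tu_tu_t^\top\succeq\mathbf I/B$ on every window.

**(B3)** The data, labels and noise are adapted to a filtration $(\mathcal F_t)$. The labels and noise entries of slice $t$ are mutually independent and independent of $\mathcal F_{t-1}$. A label equals $0,1,-1$ with probabilities $1-p,\ p(1-\alpha),\ p\alpha$, where $\alpha\le\alpha_0$. The noise entries are identically distributed, centered, and bounded by $\sigma$.

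Outlier values may thus depend on the signal, on the past, and on the current labels and noise. The last assumption is needed only for (G2).

**(B4)** There is a symmetric matrix $\Sigma$ with $\|\operatorname{avg}_tu_tu_t^\top-\Sigma\|\le c_0$ on every window, where $c_0$ is the constant of Theorem 1.

### B. Main Results

For a horizon $T$ and a failure probability $\zeta\in(0,1)$, put

$$m=pL,\qquad q=\frac mI=\min_nq_n,\qquad\Lambda=\log\frac{2TNI}{\zeta},\qquad K_1=K_0+\Lambda+\frac\Lambda q, \tag{6}$$

$$\mathcal E(w)=\sigma\big(\alpha+e^{-c_0m}\big)+\sigma\sqrt{\frac{w\Lambda}{q}}+\frac\epsilon w. \tag{7}$$

Here $m$ is the expected number of observations per slice. The number $q$ of observations per row may be far below one.

**Theorem 1.** *There are $c_0,C_0>0$, depending only on $(N,r,B,\alpha_0)$, and tuning constants, depending only on these parameters and $\alpha$, with the following property. Assume (B1)–(B3) and use (G1), or assume (B1)–(B4) and use (G2). Suppose that*

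$$m\ge C_0,\qquad\sigma\le c_0,\qquad C_0\epsilon\le w\le c_0/K_1,\qquad\epsilon\le c_0p. \tag{8}$$

*Then the initialization needs $T_0\le C_0(K_1+1/p)$ slices and, with probability at least $1-\zeta$,*

$$\operatorname{dist}(D_t,A_t)\le C_0\Big(e^{-c_0w(t-T_0)}+\mathcal E(w)\Big)\qquad\text{for all }T_0\le t\le T. \tag{9}$$

*If a dictionary $D_0$ with $\operatorname{dist}(D_0,A_0)\le c_0$ is supplied, (9) holds with $T_0=0$ and without the condition $\epsilon\le c_0p$.*

From now on, $c$ and $C$ are positive constants depending only on $(N,r,B,\alpha_0)$. They may change from line to line.

**Corollary 1.** *Keep the model assumptions of Theorem 1, with $m\ge C_0$ and $\sigma\le c_0$.*

*(a) If $0<\epsilon\le c\min(p,1/K_1)$, some admissible $w$ gives*

$$\mathcal E(w)\le C\Big[\sigma(\alpha+e^{-c_0m})+\Big(\frac{\sigma^2\epsilon\Lambda}q\Big)^{1/3}+\epsilon K_1\Big]. \tag{10}$$

*(b) If $\epsilon=0$, restart the algorithm at the times $2^j$ and report the output of the last completed run. With suitable rates $w$, almost surely, for all large $t$,*

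$$\operatorname{dist}(D_t,A_0)\le C\Big[\sigma(\alpha+e^{-c_0m})+\frac{\sigma\log t}{\sqrt{qt}}+\frac1t\Big].$$

*If also $\sigma=0$, the right side can be replaced by $\exp\big(-ct/((1+1/q)\log t)\big)$.*

*Proof.* For (a), take $w=\min\{c/K_1,(\epsilon^2q/(\sigma^2\Lambda))^{1/3}\}$. The second term is at least $\epsilon(\epsilon K_1)^{-1/3}$, so (8) holds.

For (b), use $T=2^j$ and $\zeta=2^{-j}$ in run $j$. Take $w=Cj2^{-j}$, or $w=c/K_1$ when $\sigma=0$. Theorem 1 applies for large $j$, and the Borel–Cantelli lemma finishes the proof. □

**Theorem 2.** *Let $B\ge4r$, $K_0\ge2r$, $I_n\ge\max(r,2)$ and $p\le1/2$. For every time $t$ and every estimator $\hat A_t$ based on the first $t$ slices, some instance satisfying (B1)–(B4) has, with probability at least $1/8$,*

$$\operatorname{dist}(\hat A_t,A_t)\ge c\min\Big\{1,\ \alpha\sigma+\Big(\frac{\sigma^2\epsilon\log I}q\Big)^{1/3}+\epsilon\Big(K_0+\frac{\log I}q\Big)\Big\}. \tag{11}$$

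*If instead $\alpha=1/2$, the right side can be replaced by $c$, even when $\sigma=\epsilon=0$.*

Theorem 2 is proved in Appendix C. Theorem 1 follows from Proposition 1 and Lemmas 1–6. Its central step is that one epoch halves the error.

#### 1) Geometry

Fix a dictionary $A$ as in (B1), and let $V^{(n)}_{ti}=u_t\circledast H_i^{(n)}(A)$. The derivative of slice $t$ in the direction $E$ is

$$J_t(E)_i=\sum_nE_{(n,i_n)}^\top V_{ti}^{(n)}.$$

Column rescalings of $A$ form the linear space $\mathcal G=\{(A^{(n)}\operatorname{diag}b_n)_n:b_n\in\mathbb R^r\}$.

Given matrices $c\mathbf I\preceq M_n\preceq C\mathbf I$, let $M$ act on each row of mode $n$ by $M_n$, and put $\|E\|_M^2=\langle E,ME\rangle$. Let $\Pi$ be the projector with kernel $\mathcal G$ that is orthogonal for this norm, and let $\Pi_{\mathcal G}=\mathrm{Id}-\Pi$.

**Proposition 1** (Key properties). *Let $a\in\{1,2\}$, and let $t$ range over a window.*

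*(a) $\operatorname{avg}_iH_i(A)H_i(A)^\top\succeq\mathbf I/B$, and $\operatorname{avg}_{t,\,i\in\mathcal I_\kappa}|x^\top V^{(n)}_{ti}|^a\ge c|x|^a$ for all $\kappa$ and $x$.*

*(b) $\|\Pi_{\mathcal G}E\|_\infty\le C\sup\{\langle ME,G\rangle:G\in\mathcal G,\ \|G\|_\infty\le1\}\le C\|E\|_1$.*

*(c) If $e=\Pi e$, then $\operatorname{avg}_t\min_v\operatorname{avg}_i|J_t(e)_i+H_i(A)^\top v|^a\ge c\|e\|_a^a$.*

*Proof.* (a) Both second-moment matrices are Hadamard products of Gram matrices. Schur's inequality $\lambda_{\min}(X\circledast Y)\ge\lambda_{\min}(X)\min_jY_{jj}$, valid for $X,Y\succeq0$, gives the quadratic bounds. The case $a=1$ follows from $|x^\top V|^2\le C|x|\,|x^\top V|$.

(b) On $\mathcal G$ we have $\|G\|_2^2=\sum_n|b_n|^2$, hence $\|G\|_\infty\le C\|G\|_M$. For $G=\Pi_{\mathcal G}E$ this gives $\|G\|_\infty^2\le C\|G\|_M^2=C\langle ME,G\rangle$.

(c) Let $z_{ti}=J_t(e)_i+H_i(A)^\top v_t$ with arbitrary $v_t$. Treat time as mode $N+1$, with index $i_{N+1}=t$, factor rows $u_t$ and perturbation rows $v_t$. Let $\check A^{(l)}$ be the $l$-th factor multiplied by the inverse of its normalized Gram matrix. Its entries are bounded by $C$, and its columns are dual to those of the factor. For $n\le N$, define

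$$E^{(n)}(k,j)=\operatorname{avg}_{t,\,i\in\mathcal I_{(n,k)}}\ z_{ti}\prod_{l\le N+1,\ l\ne n}\check A^{(l)}(i_l,j).$$

The terms of $z$ perturbed in mode $n$ contribute $e^{(n)}(k,j)$. A term perturbed in a mode $l\ne n$ has a third, unperturbed mode, because $N+1\ge3$. Duality in that mode removes every component except $j$, leaving a multiple of $A^{(n)}(k,j)$ whose coefficient does not depend on $k$.

Thus $E\in e+\mathcal G$, so $e=\Pi E$. By (b) and Jensen's inequality, $\|e\|_a^a\le C\|E\|_a^a\le C\operatorname{avg}|z|^a$. □

#### 2) A single slice

Write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and $\beta=1-2\alpha\ge c$. The next lemma is proved in Appendix A.

**Lemma 1** (Concentration). *Let $0<\eta\le1$.*

*(a) Let $(s_i)_{i\in\mathcal J}$ be independent labels and $\mu=p|\mathcal J|$. If $\mathcal Z$ is the absolutely convex hull of $k$ vectors in $[-1,1]^{\mathcal J}$, then*

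$$\mathbb P\Big(\sup_{z\in\mathcal Z}\Big|\frac1\mu\sum_is_i|z_i|-\beta\operatorname{avg}|z|\Big|>\eta\Big)\le2k\,e^{-\eta^2\mu/64}.$$

*(b) Let $X_t$ be adapted with $|X_t|\le m_{t\kappa}$. Let $a_t\in[0,1]$ be deterministic with $\sum_ta_t\le K'$. Then*

$$\mathbb P\Big(\Big|\sum_ta_t(X_t-\mathbb E_{t-1}X_t)\Big|>\eta q_nK'\Big)\le2\exp\Big(-\frac{c\eta^2q_nK'}{1+q_n}\Big).$$

For the next lemma, condition on $\mathcal F_{t-1}$ and drop the index $t$. Suppose that $H_i=H_i(D_{t-1})$ satisfies $|H_i|\le C$ and $\operatorname{avg}H_iH_i^\top\succeq c\mathbf I$. Fix $u'$ with $\|u'\|_\infty\le3B/2$, and put

$$d_i=H_i^\top u'-y_i,\qquad v=\hat u-u',\qquad z_i=d_i+H_i^\top v.$$

Let $d^\perp$ be the residual of the least-squares regression of $d$ on $H$ over all of $\mathcal I$. The corresponding quantities on the clean sample are

$$P=\sum_{\Omega^+}H_iH_i^\top,\qquad v^d=-P^{-1}\sum_{\Omega^+}H_id_i,\qquad v^\nu=P^{-1}\sum_{\Omega^+}H_i\nu_i,$$

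$$\tilde d_i=d_i+H_i^\top v^d,\qquad\tilde\nu_i=\nu_i-H_i^\top v^\nu.$$

**Lemma 2** (Outlier rejection). *For $\eta\le c$ there are $c_\eta\in(0,1]$ and $C_\eta$ such that, if $m\ge C_\eta$, there is an event $\mathcal T$ determined by the labels with $\mathbb P(\mathcal T^c\mid s_i)\le e^{-c_\eta m}$ for every $i$. On $\mathcal T$ the following hold.*

*(a) With $\vartheta=\eta\|d\|_\infty+\sigma+\tau$,*

$$|v|\le C(\operatorname{avg}|d|+\vartheta),\qquad\frac1{m\tau}\sum_\Omega\psi_id_i\ge\beta\operatorname{avg}|z|-C\vartheta.$$

*(b) If $\alpha\le c$ and $C(\|d\|_\infty+\sigma)\le\tau\le c$, then $v=v^d+v^\nu+v^o$ with $|v^o|\le C\tau\min(1,|\Omega^-|/m)$. Moreover, for $i\in\Omega^+$,*

$$\psi_i=\tilde d_i-\tilde\nu_i+H_i^\top v^o,\qquad|\tilde d_i-d_i^\perp|\le C\eta\|d\|_\infty.$$

*Proof.* Let $\mathcal T$ be the event that

$$|\Omega|\le2m,\qquad|\Omega^-|\le(\alpha+\eta)m,\qquad P\succeq cm\mathbf I,$$

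$$\Big|\sum_{\Omega^+}H_id_i^\perp\Big|\le\eta m\|d\|_\infty,\qquad\frac1m\sum_\Omega|d_i|\le\operatorname{avg}|d|+\eta\|d\|_\infty,$$

and that, for all $v'\in\mathbb R^r$,

$$\frac1m\sum_is_i|d_i+H_i^\top v'|\ge\beta\operatorname{avg}_i|d_i+H_i^\top v'|-\eta(\|d\|_\infty+|v'|). \tag{12}$$

The first five conditions fail with exponentially small probability by Bernstein's inequality, since $\sum_{\mathcal I}H_id_i^\perp=0$ and $\|d^\perp\|_\infty\le C\|d\|_\infty$. For (12), use homogeneity and Lemma 1(a) with $r+1$ vectors, namely rescaled versions of $d$ and of the columns of $H$. The same is true with half the tolerances. Changing one label uses at most the other half when $m\ge C_\eta$, which gives the conditional probability bound.

(a) For every $i\in\Omega$ and every real $x$,

$$\psi_ix\ge\tau\big(s_i|x|-2|z_i-x|-2\sigma-\tau\big). \tag{13}$$

For an outlier this follows from $|\psi_i|\le\tau$. For a clean entry, $\psi_i=\psi_\tau(x')$ with $x'=z_i-\nu_i$, and $\psi_\tau(x')x\ge\tau|x'|-\tau^2-\tau|x'-x|$.

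Optimality in (2) gives $\sum_\Omega\psi_iH_i^\top v\le0$, so $\sum\psi_id_i\ge\sum\psi_iz_i$. Applying (13) with $x=z_i$ and then (12), we obtain

$$\operatorname{avg}|d|+\eta\|d\|_\infty\ \ge\ \frac1{m\tau}\sum_\Omega\psi_id_i\ \ge\ \beta\operatorname{avg}|z|-\eta|v|-C\vartheta.$$

Since $\operatorname{avg}|z|\ge c|v|-\operatorname{avg}|d|$, both claims follow.

(b) Put $\varrho=\tau/(2\max_i|H_i|)$. The ball of radius $\varrho$ around $u'$ lies in the box of (2), and throughout this ball all clean residuals are at most $\tau$. At a point $u'+v'$ of its boundary, the derivative of the objective along $v'$ is at least

$$cm\varrho^2-Cm\varrho\big(\|d\|_\infty+\sigma+(\alpha+\eta)\tau\big)>0.$$

By convexity, $\hat u$ lies inside the ball. Its optimality equation is

$$Pv=\sum_{\Omega^+}H_i(\nu_i-d_i)-\sum_{\Omega^-}\psi_iH_i,$$

which gives the formulas for $v$ and $\psi_i$. Finally, $\tilde d_i=d_i^\perp-H_i^\top P^{-1}\sum_{i'\in\Omega^+}H_{i'}d_{i'}^\perp$. □

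#### 3) Choice of constants

We use three auxiliary constants, chosen in this order: a radius $R\ge1$, a length $\ell\ge1$, and a small tolerance $\eta$. In Lemmas 3–5, $c$ and $C$ depend on none of them. Constants in $O(\cdot)$ may depend on $R$, but not on $\ell$ or $\eta$. The constant $C_\eta$ may depend on all three.

Put $\xi=e^{-c_\eta m/4}$ and $C_W=\log(1/\eta)$, and write $\delta=\delta_j$ for the current epoch. A small constant $\alpha_*$ separates two regimes.

| Regime | $a$ | $C_\tau$ | $C_K$ | $\theta$ | $\alpha'$ |
|---|---|---|---|---|---|
| Quadratic: $\alpha\le\alpha_*$ | 2 | $CR$ | $\ell$ | $\delta$ | $\alpha+\xi$ |
| Linear: $\alpha>\alpha_*$ | 1 | $\eta$ | $\ell/\eta$ | $\tau$ | $\xi$ |

Call a quantity *negligible* if the remaining constants can make it smaller than any prescribed positive function of $(R,\ell,\eta)$. By (5), (7) and (8), the following are negligible:

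$$\delta,\quad\sigma,\quad\tau,\quad\frac1m,\quad\xi,\quad wK_1,\quad\frac{\epsilon}{w\delta},\quad\frac\sigma\delta\sqrt{\frac{w\Lambda}q},\quad\frac\tau\delta\Big(\alpha'+\frac{w\Lambda}q\Big). \tag{14}$$

For the last one, note that it is at most $C_\tau(\alpha'+w\Lambda/q+1/C_*)$ once $c_0\le c_\eta/4$. In the linear regime, $\sigma/\delta\le1/(C_*\alpha_*)$ is also negligible. With $h=w\theta/\delta$, both regimes have $\ell\le hK\le3\ell$.

The choices are made in the following order, so they are not circular. We fix $(R,\ell,\eta)$ for the quadratic regime, then $\alpha_*$, and then $(R,\ell,\eta)$ for the linear regime. Next we take $\delta_0$ small and $C_*$ large, and fix the constants of Lemma 6. Last, we take $c_0$ small and $C_0$ large, ensuring in particular that $C_*\mathcal E(w)\le\delta_0$.

#### 4) The mean update

**Lemma 3** (Decomposition of the update). *Suppose that*

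$$\|D_{t-1}-A\|_\infty\le R\delta,\qquad\|A_t-A\|_\infty\le\eta\delta, \tag{15}$$

*and put $e=\Pi(D_{t-1}-A)/\delta$. Then Lemma 2 applies, with $W^{(n)}_{ti}=V^{(n)}_{ti}+O(\eta)$ on $\mathcal T$, and $g_{t\kappa}=g^{\rm sig}_{t\kappa}+g^{\rm noi}_{t\kappa}+g^{\rm rem}_{t\kappa}$, where the following hold.*

*(a) $|g^{\rm sig}_{t\kappa}|=O(\theta m_{t\kappa})$ and $\mathbb E_{t-1}g^{\rm sig}_{t\kappa}=\theta q_nF_{t\kappa}$. The field $F_t$ satisfies $\|F_t\|_\infty=O(1)$ and*

$$\|\Pi_{\mathcal G}M^{-1}F_t\|_\infty=O(\eta), \tag{16}$$

$$\langle F_t,e\rangle\ge c\min_{v'}\operatorname{avg}_i|J_t(e)_i+H_i(A)^\top v'|^a-O(\eta), \tag{17}$$

$$F_{t\kappa}^\top e_\kappa\ge c\operatorname{avg}_{i\in\mathcal I_\kappa}|e_\kappa^\top V^{(n)}_{ti}|^a-C\|e\|_a^a-O(\eta). \tag{18}$$

*(b) Given $\mathcal F_{t-1}$ and the current labels, $g^{\rm noi}_{t\kappa}$ is centered and sub-Gaussian with variance proxy $C\sigma^2m_{t\kappa}$.*

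*(c) $|g^{\rm rem}_{t\kappa}|\le O(\eta\theta m_{t\kappa})+C\tau X_{t\kappa}$, where $X_{t\kappa}\ge0$ and $\log\mathbb E_{t-1}e^{X_{t\kappa}/C_\eta}\le2q_n\alpha'$.*

*Proof.* Write $D_{t-1}-A=\delta e+(A^{(n)}\operatorname{diag}b_n)_n$. By Proposition 1(b), $\|e\|_\infty\le CR$ and $|b_n|=O(\delta)$. Apply Lemma 2 with $u'=u_t-u_t\circledast\sum_nb_n$. The first-order effects of the $b_n$ cancel, so with $f=J_t(e)$,

$$d_i=\delta\big(f_i+O(\eta)\big).$$

In particular $\|d\|_\infty\le CR\delta$, and Lemma 2(b) applies in the quadratic regime. In both regimes, Lemma 2(a) gives $\hat u_t=u_t+O(\eta)$ on $\mathcal T$. Hence $W=V+O(\eta)$ on $\mathcal T$, and the box constraint is inactive there.

Define

$$\chi_i=\begin{cases}\mathbf 1_{\mathcal T}\mathbf 1_{i\in\Omega}\,\psi_i/\tau&\text{(linear regime)},\\ \mathbf 1_{\mathcal T}\mathbf 1_{i\in\Omega^+}\,\tilde d_i/\delta&\text{(quadratic regime)},\end{cases}\qquad\bar\chi_i=\frac{\mathbb E_{t-1}\chi_i}{p}.$$

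Both are $O(1)$. Put

$$g^{\rm sig}_{t\kappa}=\theta\sum_{i\in\mathcal I_\kappa}\chi_iV_{ti}^{(n)},\qquad F_{t\kappa}=\operatorname{avg}_{i\in\mathcal I_\kappa}\bar\chi_iV^{(n)}_{ti}.$$

Then $\langle F_t,E\rangle=\operatorname{avg}_i\bar\chi_iJ_t(E)_i$ for every $E$.

*Proof of (16).* The optimality equations give $\sum_i\chi_iH_i(D_{t-1})=0$ in both regimes. Therefore $\operatorname{avg}_i\bar\chi_iH_i(A)=O(\eta)$. For $G\in\mathcal G$, we have $J_t(G)_i=H_i(A)^\top v'$ with $|v'|\le C\|G\|_\infty$. Proposition 1(b) now gives (16).

*Proof of (17) and (18).* For $i\in\mathcal I_\kappa$, put $f_i^\kappa=e_\kappa^\top V^{(n)}_{ti}$. The difference $f_i-f_i^\kappa$ involves only rows of $e$ in the other modes, so

$$\operatorname{avg}_{i\in\mathcal I_\kappa}|f_i-f^\kappa_i|^a+(\operatorname{avg}|f|)^a\le C\|e\|_a^a. \tag{19}$$

In the linear regime, $\vartheta=O(\eta\delta)$. On $\mathcal T$, Lemma 2(a) gives $|v|/\delta\le C\operatorname{avg}|f|+O(\eta)$, and thus $z_i/\delta=f_i+H_i(A)^\top v/\delta+O(\eta)$. Dividing the second inequality of Lemma 2(a) by $\delta$ and taking expectations over $\mathcal T$ proves (17).

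Next apply (13) with $x=\delta f_i^\kappa$. Since $\mathbb E_{t-1}[s_i\mathbf 1_{\mathcal T}\mid i\in\Omega]\ge\beta-\xi$, we get

$$\bar\chi_if_i^\kappa\ge\beta|f_i^\kappa|-2|f_i-f_i^\kappa|-C\operatorname{avg}|f|-O(\eta).$$

Averaging and using (19) proves (18).

In the quadratic regime, Lemma 2(b) gives $\bar\chi_i=(1-\alpha)f_i^\perp+O(\eta)$, where $f^\perp$ is the residual of $f$ regressed on $H(A)$. Then (17) follows from $\operatorname{avg}f^\perp f=\operatorname{avg}|f^\perp|^2$. For (18), combine (19) with

$$2f_i^\perp f_i^\kappa\ge|f_i^\kappa|^2-|f_i^\perp-f_i^\kappa|^2,\qquad|f_i^\perp-f_i|\le C\operatorname{avg}|f|.$$

*Proof of (b).* In the linear regime, set $g^{\rm noi}=0$. In the quadratic regime, set

$$g^{\rm noi}_{t\kappa}=-\mathbf 1_{\mathcal T}\,(u'+v^d+v^\nu)\circledast\sum_{i\in\Omega^+_{t\kappa}}\tilde\nu_iH_i^{(n)}(D_{t-1}).$$

This expression does not involve the outlier values. Given the labels, $\tilde\nu$ is the orthogonal projection of $(\nu_i)_{i\in\Omega^+}$ away from the columns of $H$. The noise covariance is a multiple of the identity, so $\tilde\nu$ is centered and uncorrelated with $v^\nu$. Hence $g^{\rm noi}_{t\kappa}$ is centered.

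Its first factor is bounded by $C$. Each coordinate of the sum is a linear form in $\nu$ whose coefficient vector has norm at most $C\sqrt{m_{t\kappa}}$. Hoeffding's inequality gives sub-Gaussian tails, which together with centering proves (b).

*Proof of (c).* Let $g^{\rm rem}=g-g^{\rm sig}-g^{\rm noi}$. Replacing $W$ by $V$ in the signal term costs $O(\eta\theta m_{t\kappa})$. Off $\mathcal T$, we have $|g_{t\kappa}|\le C\tau m_{t\kappa}$. In the quadratic regime there remain the outlier entries and the terms containing $v^o$. So the bound holds with $X=X^1$ in the linear regime and $X=X^1+X^2+X^3$ in the quadratic regime, where

$$X^1=m_{t\kappa}\mathbf 1_{\mathcal T^c},\qquad X^2=m^-_{t\kappa},\qquad X^3=m^+_{t\kappa}\min(1,|\Omega^-|/m).$$

Take $x=c_\eta/8$. Then $\mathbb E_{t-1}[e^{2x|\Omega|}\mid i\in\Omega]\le e^{2x+4xm}$, and Cauchy–Schwarz gives

$$\mathbb E_{t-1}e^{xX^1}-1\le xq_n\max_i\mathbb E_{t-1}\big[e^{x|\Omega|}\mathbf 1_{\mathcal T^c}\mid i\in\Omega\big]\le xq_n\,e^x\xi^{-1}\xi^2\le q_n\xi.$$

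Next, $X^2$ is binomial with mean $\alpha q_n$, so $\mathbb E_{t-1}e^{X^2}\le e^{2\alpha q_n}$. Given $\Omega^-$, the count $m^+_{t\kappa}$ is binomial with mean at most $q_n$. Since $q_n\le m$,

$$\mathbb E_{t-1}e^{X^3/2}\le\mathbb E_{t-1}e^{q_n|\Omega^-|/m}\le e^{2\alpha q_n}.$$

Hölder's inequality combines the three estimates. □

#### 5) One epoch

Call an event *rare* if its probability is at most $e^{-C\Lambda}$ with $C$ large. We exclude a constant number of rare events for each time and row, so their total probability is at most $\zeta$.

Let $A$ now be the true dictionary at the start of the current epoch. Set

$$M_n=\mathbf I\ \text{ for (G1)},\qquad M_n=\Sigma\circledast\operatorname{avg}_iH_i^{(n)}(A)H_i^{(n)}(A)^\top\ \text{ for (G2)}.$$

Schur's inequality gives $c\mathbf I\preceq M_n\preceq C\mathbf I$. During the warm-up, Lemma 3 is used with $A=A_t$ and $\delta=\delta_0$.

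All martingale increments below are set to zero once (15) fails, or once the conclusion of Lemma 4 has failed at an earlier time. This rule is predictable, so the concentration bounds apply without conditioning on future events.

**Lemma 4** (Gain). *Outside rare events, from the end of the warm-up and as long as (15) has held,*

$$\Big\|\frac w{q_n}(S_{t\kappa}+\gamma_n\mathbf I)-M_n\Big\|=O(\eta).$$

*Proof.* The increment in (3) at time $t'$ has norm at most $Cm_{t'\kappa}$.

For (G1), Chernoff's bound gives $\|S_{t\kappa}\|\le C(q_n/(1-\lambda)+\Lambda)$. Multiplied by $w/q_n$, this is negligible.

For (G2), Lemma 3 and the bound on $\mathbb P(\mathcal T^c\mid s_i)$ show that the increment has conditional mean

$$q_n\Big[(u_{t'}u_{t'}^\top)\circledast\operatorname{avg}_iH_i^{(n)}(A_{t'})H_i^{(n)}(A_{t'})^\top+O(\eta)\Big].$$

By Lemma 1(b), with weights $\lambda^{t-t'}$ and $K'=1/w$, the weighted fluctuations sum to $O(\eta q_n/w)$. After multiplication by $w/q_n$, replacing $A_{t'}$ by $A$ costs at most $C\epsilon(K+1/w)$, which is negligible. Finally, grouping times into windows and using (B4) gives

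$$\Big\|w\sum_{T_0<t'\le t}\lambda^{t-t'}u_{t'}u_{t'}^\top-\Sigma\Big\|\le C\big(c_0+wK_0+\lambda^{t-T_0}\big)\le C\eta.\qquad\square$$

**Lemma 5** (Contraction). *Suppose that (15) has held so far and that an epoch starts with $\|D-A\|_\infty\le\delta$. Outside rare events, $\|D_t-A\|_\infty\le R\delta$ throughout the epoch. After the final normalization, $\|D_t-A_t\|_\infty\le\delta/2$.*

*Proof.* Number the times of the epoch $0,\dots,K$. The second condition in (15) holds because $\epsilon K/\delta$ is negligible. Let $t^*$ be the first time at which $\|D_t-A\|_\infty>R\delta$, or $K$ if there is none. Lemmas 3 and 4 apply for $t\le t^*$.

*Step 1: The iterates follow the mean field.* We claim that, for $t\le t^*$,

$$\frac{D_t-D_0}\delta=-h\sum_{t'\le t}M^{-1}F_{t'}+Z_t,\qquad\|Z_t\|_\infty=O(\ell\eta). \tag{20}$$

Fix a row, and put $b=q_n/w$ and $\Gamma_t=(S_{t\kappa}+\gamma_n\mathbf I)^{-1}$. Lemma 4 gives $b\Gamma_t=M_n^{-1}+O(\eta)$, and Lemma 1(b) gives $\sum_tm_{t\kappa}\le2q_nK$. Also $\theta q_nK/(b\delta)=hK\le3\ell$. We bound the three contributions to $Z_t$.

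*Signal.* Replacing $\Gamma_t$ by $M_n^{-1}/b$ in front of $g^{\rm sig}$ costs $O(\ell\eta)$. By Lemma 1(b), replacing $g^{\rm sig}$ by its conditional mean costs another $O(\ell\eta)$. The exceptional event is rare because $q_nK/(1+q_n)\ge\Lambda/(wK_1)$.

*Noise.* The matrix $\Gamma_t'=(\lambda S_{t-1,\kappa}+\gamma_n\mathbf I)^{-1}$ is predictable. It satisfies $\|\Gamma_t'\|\le C/b$ and $\|\Gamma_t-\Gamma'_t\|\le Cm_{t\kappa}/b^2$. Lemma 3(b) and the exponential supermartingale inequality give

$$\Big|\sum_{t'\le t}\Gamma'_{t'}g^{\rm noi}_{t'\kappa}\Big|\le\frac{C\sigma\sqrt{q_nK\Lambda}}b,\qquad|g^{\rm noi}_{t\kappa}|\le C\sigma\sqrt{m_{t\kappa}\Lambda}.$$

The correction for $\Gamma_t-\Gamma_t'$ is therefore at most $C\sigma\sqrt\Lambda\,(q_nK)^{3/2}/b^2$. The total contribution to $Z_t$ is at most $C_\eta(\sigma/\delta)\sqrt{w\Lambda/q}$, which is negligible.

*Remainder.* Lemma 3(c) gives $\sum_tX_{t\kappa}\le C_\eta(q_nK\alpha'+\Lambda)$. The contribution is at most $O(\ell\eta)+C_\eta(\tau/\delta)(\alpha'+w\Lambda/q)$. By (14), this proves (20).

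*Step 2: The mean field contracts in the row-wise norm.* Put $e_t=\Pi(D_t-A)/\delta$ and $\tilde e_t=e_t-\Pi Z_t$. Then

$$\tilde e_t=\tilde e_{t-1}-h\Pi M^{-1}F_t.$$

Consider one of the consecutive windows of the epoch, ending no later than $t^*$. Let $e$ and $e^+$ be the values of $\tilde e$ before and after it. Let $\bar F$ be the mean of $F_t$ over it, and put $h'=hK_0$, which is negligible. By (16),

$$e^+=e-h'M^{-1}\bar F+O(h'\eta)\quad\text{in }\|\cdot\|_\infty.$$

Throughout the window, $e_{t-1}=e+O(\ell\eta)$. Both sides of (17) and (18) are Lipschitz in $e$ on bounded sets. Averaging these inequalities and using Proposition 1(c) and (a), we obtain

$$\langle\bar F,e\rangle\ge c\|e\|_a^a-O(\ell\eta),\qquad\bar F_\kappa^\top e_\kappa\ge c|e_\kappa|^a-C\|e\|_a^a-O(\ell\eta).$$

Choose $C_1$, independently of $R$, so that $C_1$ times the first inequality cancels the term $-C\|e\|_a^a$ in the second. Define

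$$\Phi_\kappa(e)=e_\kappa^\top M_ne_\kappa+C_1\|e\|_M^2,\qquad\Phi=\max_\kappa\Phi_\kappa.$$

Then $c\|e\|_\infty^2\le\Phi(e)\le C\|e\|^2_\infty$. Expanding the squares gives

$$\Phi_\kappa(e^+)\le\Phi_\kappa(e)-ch'|e_\kappa|^a+O(h'\ell\eta).$$

A row maximizing $\Phi_\kappa(e^+)$ satisfies $|e_\kappa|\ge c\|e\|_\infty-O(h')$. Hence

$$\Phi(e^+)\le\Phi(e)-ch'\Phi(e)^{a/2}+O(h'\ell\eta). \tag{21}$$

Initially $\Phi\le\Phi_0$, for a constant $\Phi_0\ge1$ independent of $R$. As long as $\Phi\le\Phi_0$, we have $\Phi^{a/2}\ge\Phi/\Phi_0$, and (21) yields

$$\Phi(e^+)\le(1-ch')\Phi(e)+O(h'\ell\eta). \tag{22}$$

For small $\eta$, induction shows that $\Phi\le\Phi_0$ at the end of every such window.

*Step 3: Conclusion.* An incomplete window changes $\tilde e$ by $O(h')$, so $\|e_t\|_\infty\le C$ for $t\le t^*$. By (16) and (20),

$$\|\Pi_{\mathcal G}(D_t-A)\|_\infty\le\big(C+O(\ell\eta)\big)\delta.$$

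For small $\eta$, it follows that $\|D_t-A\|_\infty\le C_2\delta$ for $t\le t^*$, with $C_2\ge1$ independent of $R$. Taking $R=2C_2$ rules out an exit.

Iterating (22) now gives $\|e_K\|_\infty^2\le Ce^{-c\ell}+O(\ell\eta)$. Each column of $D_K$ equals $1+O(\delta)$ times the corresponding column of $A$, plus $\delta$ times that of $e_K$. The normalized dictionary is therefore within $C\delta\|e_K\|_\infty$ of $A$. Choose $\ell$ large and then $\eta$ small, so that this is at most $\delta/4$. The drift adds at most $\epsilon K\le\delta/4$. □

The last ingredient is proved in Appendix B.

**Lemma 6** (Initialization). *For every $\delta_0>0$ there are $\eta_1,\eta_2,c',C'>0$, depending only on $\delta_0$ and $(N,r,B,\alpha_0)$, with the following property. If $m\ge C'$, $T_1\ge C'(K_1+1/p)$ and $\sigma+\epsilon T_1\le c'$, then outside rare events $\operatorname{dist}(D_{T_0},A_{T_0})\le\delta_0/2$.*

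*Proof of Theorem 1.* Take the smallest admissible $T_1$. By (8), Lemma 6 applies. Relabel the true factors and weights by the signed permutation attaining the distance. This relabeling is $\mathcal F_{T_0}$-measurable and preserves (B1)–(B4).

The drift during the warm-up is at most $\delta_0/2$, so epoch 0 starts with error at most $\delta_0$. By Lemma 5 and induction, epoch $j$ starts with error at most $\delta_j$, and its error never exceeds $(R+1)\delta_j$. The warm-up and each epoch last at most a constant multiple of $1/w$, so (5) gives (9). With a supplied warm start, Lemma 6 is not needed, and it is the only place where $\epsilon\le c_0p$ is used. □

### C. Discussion

*Optimality.* Suppose that Corollary 1(a) and Theorem 2 both apply, and that $e^{-c_0m}\le\max(\alpha,\epsilon)$. Then (10) and (11) agree within a factor $C\Lambda$. They agree within a constant factor if, in addition, $m\le I$ and $T/\zeta$ is polynomial in $I$. With no drift and no noise, recovery is asymptotically exact at every outlier rate below $1/2$, and it is impossible at $1/2$.

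*Choice of error measure.* For $\lambda<1$, the loss in [1, Theorem 1] is a geometrically weighted sum divided by $t$. For bounded data it tends to zero at every dictionary, so its limit does not distinguish good estimates from bad ones. We therefore bound the distance to the true factors, and make no claim about the gradient of that loss.

*Scope.* Our hypotheses do not contain those of [1] as a special case. We require quantitative conditioning of the factors and excitation of the weights, whereas a stationarity result need not identify the model. We also constrain $\hat u_t$ to a box, schedule the threshold, and replace random initialization by Section III-B. The schedule uses bounds on the model parameters. Finally, the dependence of the constants on $N,r,B$ and $\alpha_0$ has not been optimized, and in Lemma 6 it comes from a compactness argument.

## V. CONCLUSIONS

We have shown that RACP, suitably initialized and scheduled, recovers and tracks a time-varying CP dictionary from a constant expected number of entries per slice. It tolerates every outlier rate below one half and attains an essentially minimax tracking error. Random initialization and the sharp dependence on the rank remain open.

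## APPENDIX A: PROOF OF LEMMA 1

(a) Let $Q=\sup_{z\in\mathcal Z}\big|\sum_i(s_i-\mathbb Es_i)|z_i|\big|$, and let $\varepsilon_i$ be independent random signs. We use the contraction inequality [21, Theorem 4.12]: for a bounded set of vectors $x$ and a convex increasing $\Psi$,

$$\mathbb E\Psi\Big(\tfrac12\sup_x\Big|\sum_i\varepsilon_i|x_i|\Big|\Big)\le\mathbb E\Psi\Big(\sup_x\Big|\sum_i\varepsilon_ix_i\Big|\Big).$$

Together with symmetrization, it gives, for $0\le y\le1/4$,

$$\mathbb Ee^{yQ}\le\mathbb E\exp\Big(4y\sup_{z\in\mathcal Z}\Big|\sum_i\varepsilon_i|s_i|z_i\Big|\Big)\le2k\big(1+p(\cosh4y-1)\big)^{|\mathcal J|}\le2k\,e^{16\mu y^2}.$$

The middle step holds because the supremum is attained at one of the $k$ generators. Apply Markov's inequality with $y=\eta/32$.

(b) For $|y|\le1/(1+q_n)$, the binomial moment generating function gives

$$\log\mathbb E_{t-1}e^{y(X_t-\mathbb E_{t-1}X_t)}\le\mathbb E\big[e^{|y|m_{t\kappa}}-1-|y|m_{t\kappa}\big]\le Cy^2q_n(1+q_n).$$

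Apply this with $ya_t$ in place of $y$, sum over $t$, and take $y=\pm c\eta/(1+q_n)$. □

## APPENDIX B: PROOF OF LEMMA 6

We choose $\eta_2$ first, then $\eta_1\le\eta_2$, and then $c'\le\eta_1$ and $C'$. Put $A=A_0$ and $Y^0_{it}=H_i(A)^\top u_t$ for $t\le T_1$.

*Step 1.* The matrix $Y^0$ is feasible. Grothendieck's inequality implies that a matrix of inner products of vectors of norm at most one lies in twice the convex hull of the rank-one sign matrices [18]. Thus $\Delta=\hat Y-Y^0$ lies in $C$ times the convex hull of at most $2^{L+T_1}$ sign matrices. Comparing the objective at $\hat Y$ and $Y^0$ gives

$$\sum_{t,i}s_{ti}|\Delta_{it}|\le C(\sigma+\epsilon T_1)\sum_t|\Omega_t|\le C\eta_1mT_1,$$

where $\sum_t|\Omega_t|\le2mT_1$ outside a rare event. An optimization error of $\eta_1mT_1$ would not affect this bound.

Lemma 1(a), with tolerance $\eta_1$, fails with probability at most $2^{L+T_1+1}e^{-\eta_1^2mT_1/64}$. This event is rare, since $m\ge C'$, $mT_1\ge C'L$ and $T_1\ge\Lambda$. Hence $\operatorname{avg}|\Delta|\le C\eta_1$. As $\Delta$ is bounded, its RMS norm is at most $C\sqrt{\eta_1}$.

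*Step 2.* Use RMS norms in every mode. Let $P_n$ project on the computed singular space of mode $n$. Each unfolding of $Y^0$ has rank $r$, so the Eckart–Young theorem shows that its component outside the range of $P_n$ has norm at most $2\|\Delta\|$.

By Schur's inequality, the Khatri–Rao product of the other factors has smallest singular value at least $c$. Each true factor is therefore within $C\sqrt{\eta_1}$ of its projection. So the net contains a tensor within $C\sqrt{\eta_1}$ of $Y^0$, and the selected tensor has the same property.

In each mode, the true and selected columns span a space of dimension at most $2r$. After an isometry, they lie in $\mathbb R^{2r}$. The pairs of factor systems satisfying our norm constraints, with Gram matrices at least $\mathbf I/B$ for the true system, then form a compact set independent of the dimensions.

An $r$-term CP decomposition of order at least three whose factors all have full column rank is unique up to permutation and scaling. This follows from [22] for $r\ge2$ and is immediate for $r=1$. On our compact set, equal tensors thus have factors equal up to a signed permutation.

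By compactness, for small enough $\eta_1$ the selected dictionary is within $\eta_2$ of $A$ in $\|\cdot\|_2$, after relabeling. Clipping does not increase this distance.

*Step 3.* Condition on $\mathcal F_{T_1}$. The vectors $H_i(\hat D)$ are bounded and, for small $\eta_2$, their Gram matrix is at least $c\mathbf I$. Apply Lemma 2(a) with $u'=u_t$ and $\eta=\tau=\eta_2$. Here $\operatorname{avg}|d|\le C\eta_2$ and $\|d\|_\infty\le C$, so $|\hat u_t-u_t|\le C\eta_2$ on $\mathcal T$.

For every row, $\operatorname{avg}_{i\in\mathcal I_\kappa}|H_i^{(n)}(\hat D)-H_i^{(n)}(A)|\le C\eta_2$, because this average involves only the other modes. The conditional bound on $\mathbb P(\mathcal T^c)$ and Lemma 1(b) therefore give

$$\sum_t\sum_{i\in\Omega_{t\kappa}}|W^{(n)}_{ti}-V^{(n)}_{ti}|\le C\eta_2q_nT_1,\qquad\sum_tm_{t\kappa}\le2q_nT_1.$$

Put $x=D_{T_0,\kappa}-A_\kappa$, so that $|x|\le C$. Comparing the row objective at $D_{T_0,\kappa}$ and $A_\kappa$ yields

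$$\sum_t\sum_{i\in\mathcal I_\kappa}s_{ti}|x^\top V^{(n)}_{ti}|\le C\eta_2q_nT_1.$$

Lemma 1(a), with $r$ generators and $q_nT_1\ge C'\Lambda$, gives $\operatorname{avg}|x^\top V^{(n)}_{ti}|\le C\eta_2$. By Proposition 1(a), $|x|\le C\eta_2$. Since $\|A_{T_0}-A\|_\infty\le2c'$, it suffices to take $\eta_2=c\delta_0$. □

## APPENDIX C: PROOF OF THEOREM 2

*The instances.* In each mode, take the first $r$ discrete cosine vectors, normalized to mean square one. They are orthogonal, their entries are at most $\sqrt2$ in absolute value, and the first is the all-ones vector.

Let the weights have period $K_0$. They vanish at the $\lfloor K_0/2\rfloor$ consecutive times ending at $t$, and cycle through the standard basis during the rest of the period. Every window then has the same second-moment matrix, which is at least $\mathbf I/(4r)$.

Let the noise be $\sigma$ times a variable with density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density is Lipschitz. The noise law and its shift by $x$ thus have Hellinger affinity at least $1-\min(1,Cx^2/\sigma^2)$, and total variation distance at most $C|x|/\sigma$. When $\sigma=0$, the minimum is read as one.

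In a mode of size $I$, form $\lfloor I/2\rfloor$ disjoint pairs of rows, and give each pair an independent fair bit. If the bit is one, rotate that pair's two entries in the first column by an angle $\phi_{t'}\le c$ at time $t'$. Rotations preserve the column norm. Hence (B1) holds whenever the angle changes by at most $\epsilon/2$ per step.

*Reduction to testing.* Distinct bit patterns give dictionaries at distance at least $c\phi_t$, because a nontrivial signed permutation moves some column by a constant. An estimator with error below half this distance identifies all the bits.

The observations from different pairs are independent. Suppose that, for every pair, the two laws of the data have affinity at least $I^{-1/4}$. Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ [20] shows that each bit has Bayes error at least $I^{-1/2}/4$. All the bits are then identified with probability at most

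$$\big(1-I^{-1/2}/4\big)^{\lfloor I/2\rfloor}\le7/8.$$

It remains to choose angles that satisfy the affinity bound.

*Drift.* Let $\epsilon>0$. Give the outlier entries the same law as the clean ones, and take $\phi_{t'}=\min\{c,\frac\epsilon2(t'-t+k)_+\}$. The two laws for a pair differ in at most $2kL/I$ entries. Since $p\le1/2$, their affinity is at least

$$\exp\big(-Cqk\min(1,\epsilon^2k^2/\sigma^2)\big).$$

It equals one if $k\le K_0/2$, because the weights vanish at those times. We may therefore take

$$k=\Big\lfloor\max\Big\{\frac{K_0}2,\ \frac{c\log I}q,\ c\Big(\frac{\sigma^2\log I}{q\epsilon^2}\Big)^{1/3}\Big\}\Big\rfloor\ge1.$$

This gives the terms of (11) that contain $\epsilon$.

*Contamination.* Take the constant angle $\phi=c\min(1,\alpha\sigma)$. For each entry, the two clean laws $P_0,P_1$ are within $\alpha$ in total variation. The measure $(1-\alpha)\max(P_0,P_1)$ has mass at most $(1-\alpha)(1+\alpha)\le1$, so some probability law $P$ dominates it.

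As in [19], draw the outliers under bit $b$ from $(P-(1-\alpha)P_b)/\alpha$. An observed entry then has law $P$ under both bits, so the affinity is one. This gives the term $\alpha\sigma$. Taking the worse of the drift and contamination constructions proves (11).

When $\alpha=1/2$, the mass condition holds for any $P_0,P_1$. We may then take $\phi=c$, which proves the last assertion. □
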